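\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Ind}[1]{I\left\{ #1 \right\}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{One ball at a time: a short proof of the urn characterization of the subdistribution beta-Stacy process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Arf\`e, Peluso and Muliere which identifies the subdistribution beta-Stacy process as the prior generated by a reinforced urn process. The proof uses the effect of one added ball on a Dirichlet density, together with the strong law of large numbers. In particular, we i) need no representation theorem, exchangeability argument, or moment formula, ii) obtain the random subdistribution function as an explicit function of the urn process, and iii) recover the recurrence criterion and the conjugacy under right censoring from the same one-ball identity.
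\end{abstract}

\section{Introduction}

In a clinical study with competing risks, each patient contributes the time of a first event and the type of that event. The joint law of these two quantities is described by the \emph{subdistribution function} \citep[Chapter 8]{Kalbfleisch2002}. For event times recorded on a discrete scale, \citet{Arfe2019} proposed a nonparametric prior for this function, the \emph{subdistribution beta-Stacy process}, which extends the beta-Stacy process of \citet{Walker1997} to several event types.

The main theorem of \citet[Theorem 3.1]{Arfe2019} derives this prior from a rule for prediction. Patients pass one after another along a row of P\'olya urns, and the theorem says that their outcomes are conditionally i.i.d.\ given a subdistribution beta-Stacy process. Earlier results of this kind concern the Dirichlet process \citep{Blackwell1973}, P\'olya trees \citep{Mauldin1992}, and the beta-Stacy process \citep{Walker1997,Muliere2000}. The original proof rests on two substantial results: the de Finetti theorem for Markov chains of \citet{Diaconis1980}, which yields a random transition matrix, and a theorem of \citet{Muliere2000}, which identifies its law.

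A more elementary treatment of such urn systems is found in the literature on reinforced random walks. There it is well known that a walk reinforced on directed edges has the law of a Markov chain with independent Dirichlet rows \citep{Pemantle1988,Enriquez2002,Sabot2017}. The shortest proofs of this fact that we know compute the mixed moments of the Dirichlet distribution. They are the closest predecessors of our argument, and we compare them with it in Section \ref{sec:relation}.

In this paper we prove the theorem from a single observation: adding one ball of color $c$ to the parameter of a Dirichlet density multiplies the density by its $c$-th coordinate and divides it by the probability of drawing that ball. This is the classical conjugacy of the Dirichlet distribution \citep[see][]{Ferguson1973}, with the normalizing constant kept. When it is applied once per draw, the coordinates multiply to the law of a Markov chain and the constants multiply to the law of the urn process, so that neither product has to be evaluated. The law of large numbers then recovers the random parameter from the path, a device which we take from \citet{Doob1949} and \citet[Lemma 1]{Sabot2017}. Thus the ingredients are classical and the statements are those of \citet{Arfe2019}; our contribution is the shorter derivation, which consists of the proofs of Lemma \ref{lemma:path} and Theorem \ref{thm:main}.

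\section{The subdistribution beta-Stacy process}\label{sec:def}

Fix the number $k\geq 1$ of event types and let $E=\{0,1,\ldots,k\}$. A subdistribution function is a function of the form $F(t,c)=P(T\leq t,D=c)$, where $(T,D)$ takes values in $\{0,1,2,\ldots\}\times\{1,\ldots,k\}$. Its increments are written $\Delta F(t,c)=F(t,c)-F(t-1,c)$.

By an \emph{array} we mean a family $a=(a_{t,c}:t\geq 1,\,c\in E)$ of positive real numbers, with rows $a_t$ and row sums $|a_t|$. Let $\mathcal{W}$ be the set of arrays whose rows sum to one. For $w\in\mathcal{W}$, $t\geq 1$ and $c=1,\ldots,k$, define
\begin{equation}\label{eqn:Fw}
F_w(0,c)=0,\qquad \Delta F_w(t,c)=w_{1,0}\cdots w_{t-1,0}\,w_{t,c}.
\end{equation}
The sum of these increments telescopes, which gives
\begin{equation}\label{eqn:invert}
1-\sum_{d=1}^k F_w(t,d)=w_{1,0}\cdots w_{t,0},\qquad
w_{t,c}=\frac{\Delta F_w(t,c)}{1-\sum_{d=1}^k F_w(t-1,d)}.
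\end{equation}
Hence $w$ and $F_w$ are measurable functions of each other. For an array $a$, let $Q_a$ be the law on $\mathcal{W}$ under which the rows are independent and $w_t$ has the Dirichlet density
\begin{equation}\label{eqn:density}
\Gamma(|a_t|)\prod_{c\in E}\frac{w_{t,c}^{\,a_{t,c}-1}}{\Gamma(a_{t,c})}.
\end{equation}

\begin{definition}[\citealp{Arfe2019}]\label{def:sbs}
Let $\alpha$ be an array such that
\begin{equation}\label{eqn:cond}
\lim_{t\rightarrow+\infty}\prod_{u=1}^t\frac{\alpha_{u,0}}{|\alpha_u|}=0.
\end{equation}
A \emph{subdistribution beta-Stacy process} with parameters $\alpha$ is a random subdistribution function of the form $F_W$ with $W\sim Q_\alpha$.
\end{definition}

Write $a+e_{t,c}$ for the array obtained from $a$ by increasing $a_{t,c}$ by one, where $t\geq 1$ and $c\in E$. Since $\Gamma(s+1)=s\Gamma(s)$, this change multiplies the density (\ref{eqn:density}) by $|a_t|\,w_{t,c}/a_{t,c}$, and it does not affect the other rows. We thus have the \emph{one-ball identity}
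\begin{equation}\label{eqn:oneball}
w_{t,c}\,Q_a(dw)=\frac{a_{t,c}}{|a_t|}\,Q_{a+e_{t,c}}(dw).
\end{equation}
No other property of the Dirichlet distribution will be used.

\section{Predictive characterization by reinforced urns}\label{sec:urn}

Fix an array $\alpha$. The urn process $X=\{X_n:n\geq 0\}$ of \citet{Arfe2019} starts at $(0,0)$ and moves on $S=\{0,1,2,\ldots\}\times E$. For $t\geq 1$, the state $(t-1,0)$ carries an urn, which we call urn $t$, with an initial amount $\alpha_{t,c}$ of balls of each color $c\in E$. At this state a color $c$ is drawn with probability proportional to its current amount, that amount is increased by one, and the process moves to $(t,c)$. From a state $(t,d)$ with $d\neq 0$ the process always moves to $(0,0)$; the original description achieves this with an urn of a single color.

The process is \emph{recurrent} if, with probability one, it returns to $(0,0)$ infinitely often. Between consecutive visits to $(0,0)$ it follows a \emph{loop}
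\[
(0,0),(1,0),\ldots,(t-1,0),(t,c),(0,0),\qquad t\geq 1,\quad c\neq 0,
\]
which is determined by its \emph{outcome} $(t,c)$. The outcome of the $n$-th loop is denoted by $(T_n,D_n)$ and gives the event time and event type of the $n$-th patient. Let $P$ be the law of $X$ on the space of paths, and let $R$ be the set of paths made of infinitely many consecutive loops. Recurrence then means that $P(R)=1$.

For a transition matrix $\pi$ on $S$, let $P_\pi$ be the law of the corresponding Markov chain started at $(0,0)$. A random transition matrix $\Pi$ is a \emph{mixing matrix} for $X$ if the conditional law of $X$ given $\Pi$ is $P_\Pi$. For $w\in\mathcal{W}$, let $\pi_w$ be the matrix whose nonzero entries are
\[
\pi_w\big((t-1,0),(t,c)\big)=w_{t,c}\quad(c\in E),\qquad
\pi_w\big((t,d),(0,0)\big)=1\quad(d\neq 0),
\]
and abbreviate $P_{\pi_w}$ to $P_w$. We identify a finite path $x=(x_0,\ldots,x_n)$ with the event $\{X_0=x_0,\ldots,X_n=x_n\}$.

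\begin{lemma}\label{lemma:path}
Let $x$ be a finite path that $X$ can follow, and let $\alpha(x)$ be the array of urn compositions at the end of $x$. Then
\begin{equation}\label{eqn:path}
P_w(x)\,Q_\alpha(dw)=P(x)\,Q_{\alpha(x)}(dw).
\end{equation}
Consequently, $P=\int P_w\,Q_\alpha(dw)$.
\end{lemma}
\begin{proof}
We use induction on the number of steps. With no steps, both sides of (\ref{eqn:path}) equal $Q_\alpha(dw)$, and a forced return to $(0,0)$ changes neither side. Now extend $x$ by a draw of color $c$ from urn $t$, and put $a=\alpha(x)$. The left side is multiplied by $w_{t,c}$. The right side becomes $P(x)\,(a_{t,c}/|a_t|)\,Q_{a+e_{t,c}}(dw)$, so by (\ref{eqn:oneball}) it too is multiplied by $w_{t,c}$. This proves (\ref{eqn:path}).

Taking total masses gives $\int P_w(x)\,Q_\alpha(dw)=P(x)$. For any other finite path both members of this equation vanish, and finite paths determine a law on the space of paths.
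\end{proof}

The following is Theorem 3.1 of \citet{Arfe2019}. Point i) includes the existence of the mixing matrix with Dirichlet rows, which their statement takes from a preceding lemma.

\begin{theorem}\label{thm:main}
If $X$ is recurrent, then the limits
\[
F(t,c)=\lim_{n\rightarrow+\infty}\frac1n\sum_{i=1}^n\Ind{T_i\leq t,\,D_i=c}
\]
exist almost surely and form a random subdistribution function, given which the $(T_n,D_n)$ are i.i.d.\ with law $F$. Moreover, there is a function $W$ of $X$, with $W\sim Q_\alpha$, such that:
\begin{enumerate}
\item[i)] $\Pi=\pi_W$ is a mixing matrix for $X$, and $F(t,c)=P_\Pi(T_1\leq t,D_1=c)$ almost surely for this and every other mixing matrix;
\item[ii)] $F=F_W$ almost surely and condition (\ref{eqn:cond}) holds, so that $F$ is a subdistribution beta-Stacy process with parameters $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
First let $\pi$ be any transition matrix with $P_\pi(R)=1$. On $R$, prescribing the first $n$ outcomes amounts to prescribing one finite path made of $n$ loops, and the $P_\pi$-probability of this path is the product of those of its loops. The outcomes are therefore i.i.d.\ under $P_\pi$, and the strong law of large numbers gives
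\begin{equation}\label{eqn:lln}
F(t,c)=P_\pi(T_1\leq t,D_1=c)\quad\text{for all }t,c,\qquad P_\pi\text{-almost surely}.
\end{equation}

Since $P(R)=1$, Lemma \ref{lemma:path} gives $P_w(R)=1$ for $Q_\alpha$-almost every $w$. Under $P_w$ the loop with outcome $(t,c)$ has probability $\Delta F_w(t,c)$, by (\ref{eqn:Fw}). So, for these $w$, the function $F_w$ is a subdistribution function, the outcomes are i.i.d.\ with law $F_w$ under $P_w$, and $P_w(F=F_w)=1$. Define $W$ by solving $F=F_W$ as in (\ref{eqn:invert}), giving it a fixed value on the paths where this is not possible. Then $P_w(W=w)=1$ for almost every $w$. By Lemma \ref{lemma:path} again, $F$ exists and equals $F_W$ with $P$-probability one, and
\[
P(A\cap\{W\in B\})=\int P_w(A\cap\{W\in B\})\,Q_\alpha(dw)=\int_B P_w(A)\,Q_\alpha(dw)
\]
for all measurable sets $A$ of paths and $B\subseteq\mathcal{W}$. This says that $W\sim Q_\alpha$ and that the conditional law of $X$ given $W$ is $P_W$. As $W$, $\pi_W$ and $F_W$ determine one another, $\pi_W$ is a mixing matrix and the outcomes are i.i.d.\ with law $F$ given $F$.

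Any mixing matrix $\Pi$ satisfies $E[P_\Pi(R)]=P(R)=1$. Hence (\ref{eqn:lln}) applies conditionally on $\Pi$, which completes i). Lastly, the product in (\ref{eqn:cond}) is the probability that the first $t$ draws all have color $0$. Its limit is the probability that $X$ never returns to $(0,0)$, which is zero. This completes ii).
\end{proof}

In particular, the outcomes of a recurrent process are exchangeable. The recurrence criterion of \citet[Lemma 3.2 and Remark 3.1]{Arfe2019} was not needed above, but it also follows from Lemma \ref{lemma:path}.

\begin{corollary}\label{cor:rec}
For any array $\alpha$, the following are equivalent: i) condition (\ref{eqn:cond}) holds; ii) $F_w$ is a subdistribution function for $Q_\alpha$-almost every $w$; iii) $X$ is recurrent.
\end{corollary}
\begin{proof}
Let $r(w)=\prod_{t\geq 1}w_{t,0}$, the $P_w$-probability of never returning to $(0,0)$. By Lemma \ref{lemma:path}, the limit in (\ref{eqn:cond}) is $\int r\,dQ_\alpha$. By (\ref{eqn:invert}), the total mass of $F_w$ is $1-r(w)$. Summing over all paths made of $n$ loops, the probability that $X$ completes at least $n$ loops is $\int(1-r)^n\,dQ_\alpha$. Each of i)--iii) therefore says that $r=0$ almost surely under $Q_\alpha$.
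\end{proof}

\begin{remark}
Suppose that each draw is reinforced by an amount $m>0$ in place of one. Dividing all amounts by $m$ changes no drawing probability and restores unit reinforcement. Hence Theorem \ref{thm:main} holds with parameters $\alpha/m$, as stated by \citet[Remark 3.2]{Arfe2019}.
\end{remark}

\section{Posterior distributions under censoring}\label{sec:post}

The one-ball identity also gives the conjugacy theorem of \citet[Theorem 4.1]{Arfe2019}, by the usual likelihood argument. Given fixed censoring times $c_i\in\{0,1,\ldots\}\cup\{+\infty\}$, the datum $(T_i^*,D_i^*)$ of patient $i$ equals $(T_i,D_i)$ if $T_i\leq c_i$ and $(c_i,0)$ otherwise. For $t\geq 1$ and $d\in E$, let $l_t$ count the $i\leq n$ with $T_i^*>t$, and let $m_{t,d}$ count those with $(T_i^*,D_i^*)=(t,d)$.

\begin{theorem}\label{thm:conj}
Let $F$ be a subdistribution beta-Stacy process with parameters $\alpha$ and, given $F$, let $(T_1,D_1),\ldots,(T_n,D_n)$ be i.i.d.\ with law $F$. Given the censored data, $F$ is a subdistribution beta-Stacy process with parameters
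\[
\alpha^*_{t,0}=\alpha_{t,0}+l_t+m_{t,0},\qquad
\alpha^*_{t,d}=\alpha_{t,d}+m_{t,d}\quad(d=1,\ldots,k).
\]
\end{theorem}
\begin{proof}
Write $F=F_W$. By (\ref{eqn:Fw}) and (\ref{eqn:invert}), a datum $(t,d)$ with $t\geq 1$ has likelihood $w_{1,0}\cdots w_{t-1,0}\,w_{t,d}$ whether or not $d=0$, while a datum $(0,0)$ has likelihood one. The likelihood $L(w)$ of the sample is thus a finite product in which $w_{t,d}$ occurs $\alpha^*_{t,d}-\alpha_{t,d}$ times. Applying (\ref{eqn:oneball}) to each factor shows that $L(w)\,Q_\alpha(dw)$ is a positive multiple of $Q_{\alpha^*}(dw)$, which is therefore the posterior law of $W$. Condition (\ref{eqn:cond}) holds for $\alpha^*$ because its factors are positive and only finitely many of them have changed.
\end{proof}

\section{Relation with other proofs}\label{sec:relation}

\subsection{Relation with proofs based on exchangeability}

\citet{Arfe2019} take the Markov exchangeability of $X$ from \citet[Theorem 2.3]{Muliere2000}, the existence of $\Pi$ from \citet[Theorem 7]{Diaconis1980}, and the law of $\Pi$ from \citet[Theorem 2.16]{Muliere2000}. They then factor the probability of a path over its loops. We keep this last step, which opens the proof of Theorem \ref{thm:main}, and dispense with all three cited theorems.

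In later work on semi-Markov processes, \citet[Corollary 5.1]{Arfe2021} use conjugacy to pass from a prior to a reinforced process, which is the direction of Lemma \ref{lemma:path}. To pass back from the urns to the prior (their Theorem 6.1), they rely on de Finetti's theorem and on earlier urn characterizations. The proof of Theorem \ref{thm:main} shows that, in the competing risks model, the second direction follows from the first by the law of large numbers.

\subsection{Relation with random walks in Dirichlet environment}

The formula $P=\int P_w\,Q_\alpha(dw)$ is a special case of \citet[Theorem 1 and Example 1]{Enriquez2002} and of \citet[Lemma 2]{Sabot2017}, and either proof could replace that of Lemma \ref{lemma:path}. The first, which treats general independent environments, writes the conditional probability of the next step as a ratio of mixed moments and cancels the factors belonging to the other states; the remaining ratio is then evaluated for the Dirichlet law. The second splits the walk into independent P\'olya sequences, puts the probability of a sequence of colors in closed form, matches it with a mixed Dirichlet moment, and reassembles the walk.

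Both arguments are already elementary, and our saving over them is smaller than that over the original proof. It comes from proving the identity (\ref{eqn:path}) between measures before integrating. This stronger statement is preserved by a single draw, so there are no transition counts to track, no moments or path probabilities to evaluate, and no decomposition into separate urns to justify.

\section{Concluding remarks}

In this paper we derived the urn characterization of the subdistribution beta-Stacy process, its recurrence criterion, and its conjugacy from the identity (\ref{eqn:oneball}). The argument also shows what recurrence is for. The urn process has the law of a mixture of Markov chains for every array $\alpha$; recurrence ensures that each patient has an outcome, so that $F$ has total mass one and can be read from the path. The method verifies a candidate prior, here supplied by Definition \ref{def:sbs}. For reinforcement rules where no candidate is available, representation theorems such as that of \citet{Diaconis1980} remain the natural tool.

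\end{document}
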